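# On Local Cubic Convergence of an Inexact Super Halley Method to Nonisolated Minimizers under the Polyak–Łojasiewicz Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inexact Super Halley method is known to converge cubically near a minimizer with a positive definite Hessian. We prove the same local rate, with the same tolerances, when the third derivative is Lipschitz continuous and the minimizer satisfies only the Polyak–Łojasiewicz inequality. The two linear systems, which may now be singular or indefinite, are solved by conjugate gradients with a suitable test for small curvature and are not regularized. The constants do not depend on the dimension. With a fixed, sufficiently small curvature threshold, the gradient decreases asymptotically at the Chebyshev rate per matrix-vector product. The result extends to the whole Halley class and, for smoother functions, to every higher order. We also show that the inequality is necessary for the method to contract the gradient near the minimizer, and that the curvature test cannot be omitted.

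*Keywords:* Halley's method, Chebyshev's method, Conjugate gradients, Nonisolated minimizers

*MSC:* 65K05, 90C06, 65H10

## 1. Introduction

We study the local solution of

$$\min_{x\in\mathbb R^n} f(x) \tag{1}$$

by methods that use third derivatives. Write $g=\nabla f(x)$, $H=\nabla^2f(x)$ and $T=\nabla^3f(x)$, and let $(sT)$ be the symmetric matrix with entries $\sum_l T_{ijl}s_l$. Vector norms are Euclidean, and all other norms are operator norms.

The Halley class of Gutiérrez and Hernández [1] has a real parameter $\alpha$. The values $0$, $\frac12$ and $1$ give the Chebyshev, Halley and Super Halley methods. An inexact step has the form

$$
\begin{aligned}
H_ks_k^{(1)}&=-g_k+r_k^{(1)}, & b_k&=r_k^{(1)}+\tfrac12(s_k^{(1)}T_k)s_k^{(1)},\\
\big(H_k+\alpha(s_k^{(1)}T_k)\big)s_k^{(2)}&=-b_k+r_k^{(2)}, & x_{k+1}&=x_k+s_k^{(1)}+s_k^{(2)}.
\end{aligned}\tag{2}
$$

As in inexact Newton methods [2], the residuals are tested against forcing terms:

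$$\|r_k^{(1)}\|\le\eta_k^{(1)}\|g_k\|,\qquad \|r_k^{(2)}\|\le\eta_k^{(2)}\|b_k\|. \tag{3}$$

Gundersen and Steihaug [3, Theorem 2.1] treat $\alpha=1$. They prove local convergence for forcing terms bounded by some $\eta<1$, and Q-order three when

$$\eta_k^{(j)}\le\min\{\eta,\|g_k\|\},\qquad j=1,2. \tag{4}$$

Their proof needs a positive definite Hessian at the minimizer $x^*$. Steihaug and Suleiman [4] obtain rates for the whole inexact Halley class, and Eustaquio, Ribeiro and Dumett [5] give a tensor-free version. These analyses also concern nonsingular solutions.

The Hessian is singular at every nonisolated minimizer. A condition that allows such minimizers is the Polyak–Łojasiewicz (PL) inequality [6],

$$0\le f(x)-f(x^*)\le\frac1{2\mu}\|\nabla f(x)\|^2\quad\text{for $x$ near $x^*$}. \tag{5}$$

Rebjock and Boumal [7] show that for $C^2$ functions it is equivalent to a local error bound and to the Morse–Bott property. Under error bounds, a cubic rate is known for regularized two-step methods with exact linear solves. Fan [8] proves it for a Levenberg–Marquardt method, and Zhou and Chen [9] for a Newton method on convex functions. Regularized tensor methods of order $p$ have local order $p$ under strong convexity [10, 11].

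The closest results for truncated Krylov solvers under (5) concern Newton-type methods. Rebjock and Boumal [12] obtain every order below two for trust regions with truncated conjugate gradients (CG). Zeng, Liu, Ouyang and Milzarek [13] obtain the same orders for a regularized MINRES method. We use an observation from [12]: the gradient is almost orthogonal to the eigenvectors that belong to small eigenvalues, so CG does not notice these eigenvalues at first.

In this paper we replace positive definiteness in the theorem of [3] by (5). The tolerances (4) are kept, and the inner iteration also stops when it meets a direction of small curvature. For a Lipschitz continuous third derivative, Theorem 2.4 gives local convergence with Q-order three for every $\alpha$, with constants independent of $n$. It also bounds the total number of matrix-vector products, with the best possible dimension-free rate when the curvature threshold is fixed.

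Section 3 gives order $p$ when $\nabla^pf$ is Lipschitz continuous. Section 4 shows that (5) is necessary for any iteration that contracts the gradient near $x^*$ with steps of length $o(\|g\|^{1/3})$. Section 5 shows that under (5) the tests (3)–(4) alone can fail, whatever linear solver is used. All convergence results are local and assume exact arithmetic.

## 2. The Inexact Super Halley Method with a Curvature Test

The method (2) needs the following assumption with $p=3$. Larger $p$ will be used in Section 3.

**Assumption 1.** Let $p\ge3$ be an integer. On the open ball $B$ with center $x^*$ and radius $R$, the function $f$ is $C^p$ and satisfies (5) with $\mu>0$. On $B$ we also have $\|\nabla^2f\|\le L$, where $L\ge\mu$, and $\|\nabla^if\|\le M$ for $3\le i\le p$, and $\nabla^pf$ is Lipschitz continuous with constant $M$.

We put
$$\sigma_*=\frac{\sqrt L-\sqrt\mu}{\sqrt L+\sqrt\mu}.$$

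### 2.1. The Inner Iteration

Both systems in (2) have the form $Ad=-b$ with $A$ symmetric. We apply CG with a curvature test of the kind introduced by Dembo and Steihaug [14].

> **Algorithm 1** CG for $Ad=-b$ with forcing term $\eta\in[0,1)$ and threshold $\gamma$.
>
> Set $d_0=0$, $r_0=b$, $w_0=-b$.
> **for** $i=0,1,2,\dots$ **do**
> &emsp; **if** $\|r_i\|\le\eta\|b\|$ or $w_i^{\top}Aw_i\le\gamma\|w_i\|^2$ **then** set $J=i$ and stop
> &emsp; $a_i=\|r_i\|^2/w_i^{\top}Aw_i$
> &emsp; $d_{i+1}=d_i+a_iw_i$, &ensp; $r_{i+1}=r_i+a_iAw_i$
> &emsp; $w_{i+1}=-r_{i+1}+(\|r_{i+1}\|^2/\|r_i\|^2)\,w_i$
> **end for**

We also use the averages

$$\bar d_i=\frac{\sum_{l\le i}\|r_l\|^{-2}d_l}{\sum_{l\le i}\|r_l\|^{-2}},\qquad \bar r_i=A\bar d_i+b,$$

with $\bar d_J=d_J$ if $r_J=0$. They require no further products with $A$. Three solvers are considered for the systems of outer iteration $k$.

- **(S1)** Run Algorithm 1 with a fixed $\gamma\in(0,\mu)$ and return $d_J$. For this solver we set $\theta=0$.
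- **(S2)** Fix $\theta\in(0,\frac14]$. Run Algorithm 1 with $\gamma=\|g_k\|^\theta$ and return $\bar d_J$. This solver uses no constant of the problem.
- **(S3)** If $\nabla^2f(x^*)$ is positive definite, return any $d$ with $\|Ad+b\|\le\eta\|b\|$. This is the setting of [3].

With (S1) and (S2) the returned vector is used in (2) even if the residual test has not been met.

The following facts are classical [15] and hold for every symmetric $A$. The residuals $r_i=Ad_i+b$ are mutually orthogonal, so $J\le n$. The affine hull of $r_0,\dots,r_i$ consists of the vectors $\chi(A)b$ with $\deg\chi\le i$ and $\chi(0)=1$. By orthogonality, $\bar r_i$ is its shortest element:

$$\|\bar r_i\|=\min_{\deg\chi\le i,\ \chi(0)=1}\|\chi(A)b\|,\qquad \|\bar r_i\|^{-2}=\sum_{l\le i}\|r_l\|^{-2}\quad\text{if } r_i\ne0. \tag{6}$$

For $r_i\neq0$, the recurrence for the directions gives
$$w_i=-\|r_i\|^2\sum_{l\le i}\frac{r_l}{\|r_l\|^2}=-\frac{\|r_i\|^2}{\|\bar r_i\|^2}\,\bar r_i .$$
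The curvature tested by the algorithm is therefore $c_i=\bar r_i^{\top}A\bar r_i/\|\bar r_i\|^2$, and

$$d_{i+1}=d_i-\bar r_i/c_i,\qquad r_{i+1}=r_i-A\bar r_i/c_i,\qquad c_i>\gamma\qquad(i<J). \tag{7}$$

Related properties of curvature tests in MINRES, and of CG on inconsistent systems, are studied in [16, 17, 18].

**Lemma 2.1.** *Let the eigenvalues of $A$ lie in $[-\varepsilon,\varepsilon]\cup[\nu,\Lambda]$, where $0<\gamma<\nu<\Lambda$ and $0<\varepsilon\le\gamma^2/(8\Lambda)$. Let $P$ be the spectral projector of $A$ for $[-\varepsilon,\varepsilon]$. Put $\delta=\|Pb\|$ and $\sigma_0=(\sqrt\Lambda-\sqrt\nu)/(\sqrt\Lambda+\sqrt\nu)$.*

*(a) For $0\le i\le J$,*
$$\|\bar r_i\|\le e^{-i\gamma/(4\Lambda)}\|b\|,\qquad \|\bar r_i\|\le\|r_i\|\le(2\Lambda/\gamma)^{1/2}\|\bar r_i\|.$$

*(b) If $\|r_J\|>\eta\|b\|$, then*
$$\|\bar r_J\|\le4(1-\gamma/\nu)^{-1/2}\delta+e^{-\gamma^2/(4\Lambda\varepsilon)}\|b\|.$$

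*(c) For $d=d_J$ and for $d=\bar d_J$,*
$$\|d\|\le\frac{\|b\|+\|Ad+b\|}{\nu}+\frac{17\Lambda}{\gamma^2}\,(\delta\|b\|)^{1/2}.$$

*(d) If an integer $N\ge0$ satisfies $5(\Lambda/\gamma)\sigma_0^N\le\eta$ and $N\varepsilon\le\gamma^2/(64\Lambda)$, then $J\le N$.*

**Proof.** Put $Q=I-P$.

(a) Since $(\Lambda I-A)(A+\varepsilon I)$ is positive semidefinite, for $i<J$ we have
$$\|A\bar r_i\|^2\le\big((\Lambda-\varepsilon)c_i+\Lambda\varepsilon\big)\|\bar r_i\|^2\le2\Lambda c_i\|\bar r_i\|^2 .$$
By (6),
$$\|\bar r_{i+1}\|^2\le\min_{\omega}\|(I-\omega A)\bar r_i\|^2=\|\bar r_i\|^2-\frac{c_i^2\|\bar r_i\|^4}{\|A\bar r_i\|^2}\le\Big(1-\frac\gamma{2\Lambda}\Big)\|\bar r_i\|^2 .$$
This proves the first bound. If $r_{i+1}\ne0$, it also gives
$$\|r_{i+1}\|^{-2}=\|\bar r_{i+1}\|^{-2}-\|\bar r_i\|^{-2}\ge\frac{\gamma}{2\Lambda}\|\bar r_{i+1}\|^{-2}.$$
Together with (6), this proves the remaining bounds.

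Before turning to (b), put $h_i=(1+\varepsilon/\gamma)^i-1$. We claim that

$$\|P(r_i-b)\|\le h_i\delta,\qquad\|P(\bar r_i-b)\|\le h_i\delta\qquad(0\le i\le J). \tag{8}$$

The first inequality is trivial for $i=0$. If it holds up to $i$, the second holds at $i$, because $\bar r_i$ is a convex combination of $r_0,\dots,r_i$. For $i<J$, (7) then gives
$$\|P(r_{i+1}-b)\|\le h_i\delta+(\varepsilon/\gamma)(1+h_i)\delta=h_{i+1}\delta .$$
This proves (8). In particular, $\|P\bar r_i\|\le e^{i\varepsilon/\gamma}\delta$.

(b) Here the curvature test has stopped the algorithm, so
$$\gamma\|\bar r_J\|^2\ge\bar r_J^{\top}A\bar r_J\ge\nu\|\bar r_J\|^2-(\nu+\varepsilon)\|P\bar r_J\|^2 .$$
Hence $(1-\gamma/\nu)\|\bar r_J\|^2\le2\|P\bar r_J\|^2$. If $J\le\gamma/\varepsilon$, then $\|P\bar r_J\|\le e\delta$, and the first term in (b) bounds $\|\bar r_J\|$ because $e\sqrt2<4$. If $J>\gamma/\varepsilon$, the second term bounds it by (a).

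(c) The geometric mean of our two bounds for $\|P\bar r_i\|$, together with $\varepsilon/\gamma\le\gamma/(8\Lambda)$, gives
$$\|P\bar r_i\|\le(\delta\|b\|)^{1/2}e^{-i\gamma/(16\Lambda)}.$$
Summing in (7), we obtain
$$\|Pd_i\|\le\gamma^{-1}(1+16\Lambda/\gamma)(\delta\|b\|)^{1/2}\qquad(i\le J).$$
The same bound holds for the convex combination $\bar d_J$. Finally, $\nu\|Qd\|\le\|Ad\|\le\|b\|+\|Ad+b\|$.

(d) Suppose $N<J$. We have $h:=h_N\le2N\varepsilon/\gamma\le\gamma/(32\Lambda)$. Let $\chi$ be the Chebyshev polynomial of degree $N$ for $[\nu,\Lambda]$, scaled so that $\chi(0)=1$. Then $|\chi|\le2\sigma_0^N$ on $[\nu,\Lambda]$. Its zeros lie in that interval, so $|\chi|\le(1+\varepsilon/\nu)^N\le1+h$ on $[-\varepsilon,\varepsilon]$. By (6) and (8),
$$\|\bar r_N\|^2\le4\sigma_0^{2N}\|b\|^2+(1+h)^2\delta^2,\qquad\|P\bar r_N\|\ge(1-h)\delta\ge\delta/2 .$$
Subtracting,
$$\|Q\bar r_N\|^2\le4\sigma_0^{2N}\|b\|^2+4h\delta^2\le4\sigma_0^{2N}\|b\|^2+16h\|\bar r_N\|^2 .$$
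Since $c_N>\gamma$,
$$\gamma\|\bar r_N\|^2\le\Lambda\|Q\bar r_N\|^2+\varepsilon\|\bar r_N\|^2\le4\Lambda\sigma_0^{2N}\|b\|^2+\tfrac58\gamma\|\bar r_N\|^2 .$$
With (a) this yields $\|r_N\|^2\le\frac{64}3(\Lambda/\gamma)^2\sigma_0^{2N}\|b\|^2\le\eta^2\|b\|^2$. The algorithm would then have stopped at $N$, a contradiction. ∎

### 2.2. The Linear Systems Near a Minimizer

We next verify the hypotheses of Lemma 2.1. The following lemma is a quantitative form of facts in [7, 12], and the gradient flow argument in its proof is standard.

**Lemma 2.2.** *Let Assumption 1 hold, and let $(1+L/\mu)\|y-x^*\|<R$. Let $A$ be symmetric, with*
$$\|A-\nabla^2f(y)\|+M\|\nabla f(y)\|/\mu\le\varepsilon<\mu/2 .$$
*Then the eigenvalues of $A$ lie in $[-\varepsilon,\varepsilon]\cup[\mu-\varepsilon,L+\varepsilon]$. The spectral projector $P$ for the first interval satisfies*
$$\|P\nabla f(y)\|\le2\varepsilon\|\nabla f(y)\|/\mu .$$

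**Proof.** We first find a stationary point $z\in B$ with $\|y-z\|\le\|\nabla f(y)\|/\mu$. If $\nabla f(y)=0$, take $z=y$. Otherwise follow the flow of $-\nabla f$ from $y$. By (5), as long as the trajectory is in $B$,
$$-\frac{d}{d\tau}\Big(\frac{2(f-f(x^*))}\mu\Big)^{1/2}=\frac{\|\nabla f\|^2}{(2\mu(f-f(x^*)))^{1/2}}\ge\|\nabla f\| .$$
Its length is thus at most $\|\nabla f(y)\|/\mu\le(L/\mu)\|y-x^*\|$. It stays in a compact subset of $B$ and converges to the required point $z$. By (5), $f(z)=f(x^*)$.

Let $\lambda$ be an eigenvalue of $\nabla^2f(z)$. Expanding (5) at $z$ along an eigenvector gives $0\le\lambda\le\lambda^2/\mu$, so $\lambda\in\{0\}\cup[\mu,L]$. Every Hessian on the segment from $z$ to $y$ is within $\varepsilon$ of $A$. Weyl's inequality now locates the eigenvalues of $A$.

Integration along the segment gives $\|\nabla f(y)-A(y-z)\|\le\varepsilon\|y-z\|$. Since $\|PA\|\le\varepsilon$, the last assertion follows. ∎

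For a point $x$, let $G$ be the Taylor polynomial of $\nabla f$ at $x$ of degree $p-1$. For $p=3$ it is
$$G(s)=g+Hs+\tfrac12(sT)s,\qquad G'(s)=H+(sT).$$
Thus $b_k=G(s_k^{(1)})$, and for $\alpha=1$ the step (2) consists of two inexact Newton steps for $G(s)=0$, as in [3]. For $x,x+s\in B$ and $\|s\|\le1$,

$$\|G(s)-\nabla f(x+s)\|\le M\|s\|^p,\quad\|G'(s)-\nabla^2f(x+s)\|\le M\|s\|^{p-1},\quad\|G''(s)\|\le3M. \tag{9}$$

In the rest of this section and in Section 3, constants and sizes of neighborhoods depend only on $p,\mu,L,M,R$ and on the fixed parameters of the method and of the statement in question. They do not depend on $n$ or on the individual forcing terms.

**Lemma 2.3.** *Let Assumption 1 hold, and fix $K>0$ and $\sigma'\in(\sigma_*,1)$. Let the current iterate $x$ be sufficiently close to $x^*$, with $t=\|\nabla f(x)\|>0$. Let $\|s\|\le Kt$ and $b=G(s)$, and let $A$ be symmetric with $E:=\|A-G'(s)\|\le Kt$. Put*
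$$\Delta=\|b\|^2+E\|b\|+t^p .$$
*If (S1), (S2) or (S3) is applied to $Ad=-b$ with forcing term $\eta\in[0,1)$, then*

$$\|d\|=O(t),\qquad\|G(s+d)\|\le\eta\|b\|+O(\Delta). \tag{10}$$

*For (S1) and (S2) with $\eta=t^a$, where $0<a\le p$, we also have*

$$J\le(a+\theta)\frac{\ln(1/t)}{\ln(1/\sigma')}+O(1). \tag{11}$$

**Proof.** Since $t\le L\|x-x^*\|$, we may take $t$ small. By (9), $\|b\|=O(t)$. Put $r=Ad+b$. We first show that

$$\|r\|\le\eta\|b\|+O(\Delta),\qquad\|d\|^2=O\big(\|b\|^2+\Delta\|b\|/t\big). \tag{12}$$

For (S3), the eigenvalues of $\nabla^2f(x^*)$ are at least $\mu$. Hence $\|A^{-1}\|\le2/\mu$ near $x^*$, and (12) is immediate.

For (S1) and (S2), put $y=x+s$. By (9), $\|b-\nabla f(y)\|=O(t^p)$. Lemma 2.2 therefore applies with
$$\varepsilon=C_1(\|b\|+E+t^{p-1})=O(t)$$
for a suitable constant $C_1>0$. It gives
$$\delta=\|Pb\|\le O(t^p)+\frac{2\varepsilon}{\mu}\big(\|b\|+O(t^p)\big)=O(\Delta).$$

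Fix $\nu<\mu$ and $\Lambda>L$ so close to $\mu$ and $L$ that $\sigma_0\le\sigma'$ and, for (S1), $\nu>\gamma$. For small $t$, both solvers have $\gamma\ge t^{1/4}$, and $1-\gamma/\nu$ is bounded below by a positive constant. Moreover, $\varepsilon/\gamma^2=O(t^{1/2})$. Thus Lemma 2.1 applies, and $e^{-\gamma^2/(4\Lambda\varepsilon)}=O(t^p)$.

We have $\|r\|\le\|r_J\|$ and $\|r\|=O(\|\bar r_J\|)$. For (S1) this follows from part (a) of that lemma, since $\gamma$ is fixed. For (S2) it holds because $r=\bar r_J$. The residual test and part (b) now give the first estimate in (12). Also $\|r\|=O(\|b\|)$, so part (c) and $\gamma^{-4}\le1/t$ give the second.

Since $\|b\|$ and $E$ are $O(t)$, (12) implies $\|d\|^2=O(\Delta)=O(t^2)$ and
$$E^2\|d\|^2=O\big((E\|b\|)^2+\Delta E\|b\|\big)=O(\Delta^2).$$
The expansion $G(s+d)=r+(G'(s)-A)d+O(\|d\|^2)$ proves (10).

For (11), take
$$N=\Big\lceil\frac{\ln(5\Lambda/(\gamma\eta))}{\ln(1/\sigma')}\Big\rceil .$$
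Then $N\varepsilon/\gamma^2=O(t^{1/2}\ln(1/t))$, so Lemma 2.1(d) applies for small $t$. ∎

### 2.3. Local Convergence

If $g_k=0$, the method stops, and we regard all later iterates as equal to $x_k$. Let $N_k$ be the total number of matrix-vector products made by Algorithm 1 in computing $x_1,\dots,x_k$.

**Theorem 2.4.** *Let Assumption 1 hold with $p=3$. Fix $\alpha\in\mathbb R$, $\eta\in(0,1)$ and $\rho\in(\eta^2,1)$. Let the systems in (2) be solved by (S1), (S2) or (S3), with forcing terms in $[0,\eta]$. There are constants $R_0,C>0$, independent of $n$, such that the following hold for $\|x_0-x^*\|\le R_0$ and all $k\ge0$.*

*(i) The iterates satisfy $\|x_k-x^*\|\le C\|x_0-x^*\|$ and converge to a minimizer $\bar x$ of $f$ in $B$. Moreover, $\|g_{k+1}\|\le\rho\|g_k\|$ and*

$$\|g_{k+1}\|\le\eta_k^{(1)}\eta_k^{(2)}\|g_k\|+C\Big(\eta_k^{(2)}+(\eta_k^{(1)})^2+|1-\alpha|\eta_k^{(1)}+\|g_k\|\Big)\|g_k\|^2. \tag{13}$$

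*(ii) If the forcing terms satisfy (4), then*
$$\|g_{k+1}\|\le C\|g_k\|^3,\qquad\|x_{k+1}-\bar x\|\le C\|x_k-\bar x\|^3 .$$

*(iii) Let (S1) or (S2) be used with equality in (4), and let $\sigma\in(\sigma_*,1)$. If $R_0$ is small enough, depending also on $\sigma$, then*
$$\|g_k\|\le\sigma^{N_k/(1+\theta)}\|g_0\| .$$

**Proof.** Consider one step from a point $x_k$ near $x^*$, and put $t=\|g_k\|>0$. Lemma 2.3 with $s=0$ and $E=0$ gives
$$\|s_k^{(1)}\|=O(t),\qquad\|b_k\|\le\eta_k^{(1)}t+O(t^2).$$
Apply the lemma again, with $s=s_k^{(1)}$ and $A=H_k+\alpha(s_k^{(1)}T_k)$. Now $E=O(|1-\alpha|t)$, so
$$\Delta=O\big((\eta_k^{(1)})^2t^2+|1-\alpha|\eta_k^{(1)}t^2+t^3\big).$$
We obtain $\|x_{k+1}-x_k\|\le C_2t$ for a constant $C_2$. By (9) and (10), $\|g_{k+1}\|\le\eta_k^{(2)}\|b_k\|+O(\Delta)$, which gives (13).

It follows that $\|g_{k+1}\|\le(\eta^2+O(t))t\le\rho t$ whenever $x_k$ lies in a sufficiently small closed ball $B'\subset B$ centered at $x^*$. If $x_0,\dots,x_k\in B'$, then
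$$\|x_{k+1}-x^*\|\le\|x_0-x^*\|+C_2\sum_{i\le k}\rho^i\|g_0\|\le\Big(1+\frac{C_2L}{1-\rho}\Big)\|x_0-x^*\| .$$
For small $R_0$, induction keeps all iterates in $B'$. The steps are summable, so the iterates converge to a stationary point $\bar x\in B'$. By (5), $\bar x$ minimizes $f$ in $B$. This proves (i).

Summing the steps from $k$ onward, and using $\nabla f(\bar x)=0$, gives

$$\frac{\|g_k\|}{L}\le\|x_k-\bar x\|\le\frac{C_2}{1-\rho}\|g_k\| . \tag{14}$$

Under (4), the right side of (13) is $O(\|g_k\|^3)$. Together with (14), this proves (ii).

For (iii), choose $\sigma'\in(\sigma_*,\sigma)$ and put $\kappa=\ln\sigma/\ln\sigma'<1$. Near $x^*$ both forcing terms equal $t$. A call of Algorithm 1 makes at most $J+1$ products, so (11) gives
$$N_{k+1}-N_k\le2(1+\theta)\frac{\ln(1/t)}{\ln(1/\sigma')}+O(1).$$
Hence, for a constant $c>0$ and all sufficiently small $t$,
$$\sigma^{(N_{k+1}-N_k)/(1+\theta)}\ge c\,t^{2\kappa}\ge Ct^2\ge\|g_{k+1}\|/\|g_k\| .$$
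Multiplying these inequalities proves (iii). ∎

If $\nabla^2f(x^*)$ is positive definite and $R_0$ is small, then $\bar x=x^*$ and the curvature test never ends a solve early. The case (S3) with $\alpha=1$ recovers the rates of [3].

For (S1) and $\mu<L$, the number $\sigma_*$ in (iii) cannot be lowered if $R_0$ is to be independent of $n$. To see this, take a quadratic whose Hessian $H$ is diagonal, with the $n$ Chebyshev nodes of $[\mu,L]$ as entries, and let $g_0$ have equal components. Then $g_1=\chi(H)g_0$, where $\chi(0)=1$ and $\deg\chi\le N_1$. The bound (11) does not involve $n$, so we may take $n>N_1$.

Expand $\chi$ in the Chebyshev polynomials of $[\mu,L]$. The $i$th of these has modulus at most $\sigma_*^{-i}$ at zero. Discrete orthogonality and the Cauchy–Schwarz inequality give the classical bound
$$\|g_1\|\ge(2N_1+1)^{-1/2}\sigma_*^{N_1}\|g_0\| .$$
This bound and (ii) force $N_1\to\infty$ as $g_0\to0$. Therefore (iii) fails for every $\sigma<\sigma_*$.

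## 3. Methods of Higher Order

Lemma 2.3 can be applied more than twice to the same model. For $p\ge3$, put $m=\lceil\log_2p\rceil$ and $p_j=\min\{2^j,p\}$ for $0\le j\le m$. Let $G_k$ be the Taylor polynomial of $\nabla f$ at $x_k$ of degree $p-1$, and fix $\eta\in(0,1)$.

> **Algorithm 2** One step of order $p$.
>
> Set $s=0$.
> **for** $j=1,\dots,m$ **do**
> &emsp; Solve $G_k'(s)d=-G_k(s)$ with a forcing term $\eta_k^{(j)}\le\min\{\eta,\|g_k\|^{p_j-p_{j-1}}\}$
> &emsp; Replace $s$ by $s+d$
> **end for**
> Set $x_{k+1}=x_k+s$.

For $p=3$ this is the Super Halley method with the tolerances (4).

**Theorem 3.1.** *Let Assumption 1 hold, and use (S1), (S2) or (S3) in Algorithm 2. There are $R_0,C>0$, independent of $n$, such that for $\|x_0-x^*\|\le R_0$ the iterates converge to a minimizer $\bar x$ of $f$ in $B$, and*
$$\|x_{k+1}-\bar x\|\le C\|x_k-\bar x\|^p\qquad(k\ge0).$$
*For (S1) and (S2) with the largest permitted forcing terms, the conclusion of Theorem 2.4(iii) also holds.*

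**Proof.** Let $t=\|g_k\|$. We claim that after $j$ solves, $\|s\|=O(t)$ and $\|G_k(s)\|=O(t^{p_j})$. This is clear for $j=0$. If it holds for $j-1$, Lemma 2.3 with $E=0$ gives $\|d\|=O(t)$ and
$$\|G_k(s+d)\|=O\big(t^{p_j-p_{j-1}}t^{p_{j-1}}+t^{2p_{j-1}}+t^p\big)=O(t^{p_j}).$$
Since $p_m=p$, we conclude from (9) that $\|x_{k+1}-x_k\|=O(t)$ and $\|g_{k+1}\|=O(t^p)$. Convergence and (14) follow as in Theorem 2.4, and they give the order.

The exponents $p_j-p_{j-1}$ sum to $p-1$, and $m\le p-1$. By (11),
$$N_{k+1}-N_k\le(p-1)(1+\theta)\frac{\ln(1/t)}{\ln(1/\sigma')}+O(1).$$
The proof of Theorem 2.4(iii) now applies with $p-1$ in place of $2$. ∎

## 4. Necessity of the PL Inequality

When (5) fails, there are points near $x^*$ at which no short step reduces the gradient by a fixed factor. The proof combines a Lyapunov–Schmidt reduction with a rescaling of the kind used by Fefferman and Phong [19]. In this section $f$ and $n$ are fixed.

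**Theorem 4.1.** *Let $\nabla^3f$ be Lipschitz continuous near a local minimizer $x^*$, and suppose that (5) holds for no $\mu>0$. Then there are points $y_i\to x^*$ with $\nabla f(y_i)\ne0$ such that*
$$\liminf_{i\to\infty}\frac{\|\nabla f(y_i+s_i)\|}{\|\nabla f(y_i)\|}\ge1\qquad\text{whenever}\qquad\|s_i\|=o\big(\|\nabla f(y_i)\|^{1/3}\big).$$

**Proof.** Take $x^*=0$ and write $x=(u,v)$, with $u$ in the kernel and $v$ in the range of $\nabla^2f(0)$. Near zero, $\nabla^2_{vv}f\succeq\lambda I$ for some $\lambda>0$. The equation $\nabla_vf(u,h(u))=0$ defines a function $h$ with $h(0)=0$ and a Lipschitz continuous second derivative. Put
$$\varphi(u)=f(u,h(u)),\qquad F(u)=\nabla\varphi(u)=\nabla_uf(u,h(u)).$$
Then $F''$ is Lipschitz continuous, $F(0)=0$ and $F'(0)=0$. Since $\varphi$ has a local minimum at zero with zero Hessian, also $F''(0)=0$.

Strong convexity in $v$ gives

$$\lambda\|v-h(u)\|\le\|\nabla_vf(u,v)\|,\qquad f(u,v)-\varphi(u)\le\frac{\|\nabla_vf(u,v)\|^2}{2\lambda}. \tag{15}$$

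Because $\nabla^2_{uv}f(0)=0$, we have $F(u)-\nabla_uf(u,v)=o(\|v-h(u)\|)$. Hence

$$\|F(u)\|\le(1+o(1))\|\nabla f(u,v)\|\qquad\text{as }(u,v)\to0. \tag{16}$$

If $F$ vanished near zero, $\varphi$ would be constant there, and (15) would imply (5). So there are $u_i\to0$ with $F(u_i)\ne0$. Define
$$\ell_i=\max\{\|F(u_i)\|^{1/3},\|F'(u_i)\|^{1/2},\|F''(u_i)\|\},\qquad F_i(w)=\ell_i^{-3}F(u_i+\ell_iw).$$
Then $0<\ell_i\to0$, the maps $F_i''$ have a common Lipschitz constant, and
$$\max\{\|F_i(0)\|,\|F_i'(0)\|,\|F_i''(0)\|\}=1 .$$
By the Arzelà–Ascoli theorem we may assume that $F_i$ converges in $C^2$ on the closed unit ball. The limit $F_\infty$ is not identically zero. Choose $w$ with $\|w\|<1$ and $c=\|F_\infty(w)\|>0$, and put
$$y_i=\big(u_i+\ell_iw,\;h(u_i+\ell_iw)\big).$$
Then $\|\nabla f(y_i)\|=(c+o(1))\ell_i^3$.

A step $s_i$ as in the statement has length $o(\ell_i)$. By uniform convergence, the norm of $F$ at the $u$-component of $y_i+s_i$ is also $(c+o(1))\ell_i^3$. The assertion follows from (16). ∎

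Solver (S2) is defined without reference to $\mu$, so it leads to a characterization.

**Corollary 4.2.** *Let $\nabla^3f$ be Lipschitz continuous near a local minimizer $x^*$. Consider (2) with any fixed $\alpha$, solver (S2) and tolerances (4). The following are equivalent.*

*(a) Inequality (5) holds for some $\mu>0$.*

*(b) There is $C$ such that $\|g_1\|\le C\|g_0\|^3$ for all $x_0$ near $x^*$.*

*(c) There is $\rho<1$ such that $\|g_1\|\le\rho\|g_0\|$ for all $x_0$ near $x^*$.*

**Proof.** Theorem 2.4 shows that (a) implies (b), and (b) clearly implies (c).

For every symmetric $A$, (6) and (7) give $\|\bar r_J\|\le\|b\|$ and $\|\bar d_J\|\le n\|b\|/\gamma$. With $t=\|g_0\|$ small, it follows that $\|s_0^{(1)}\|=O(t^{3/4})$, then $\|b_0\|=O(t)$, and then $\|s_0^{(2)}\|=O(t^{3/4})$. The step is thus $o(t^{1/3})$. By Theorem 4.1, (c) implies (a). ∎

In Theorem 4.1, $o$ cannot be replaced by $O$. For $f(x)=x^4$, the exact Super Halley method gives $x_{k+1}=x_k/3$. It contracts the gradient with steps proportional to $|g_k|^{1/3}$, although (5) fails. The same function shows that strictness of the minimizer does not suffice for a cubic rate.

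## 5. An Example

We finish by showing why the curvature test is needed. Rebjock and Boumal [12, Remark 4.13] discuss a related obstruction to quadratic convergence of truncated CG in a trust region. Consider
$$f(u,v)=\tfrac12(1+4u+18u^2)v^2 .$$
Since $1+4u+18u^2\ge\frac79$, inequality (5) holds on all of $\mathbb R^2$ with $\mu=\frac79$. The minimizers form the line $v=0$. Theorem 2.4 applies at $x^*=(0,0)$ with (S1) or (S2).

**Theorem 5.1.** *Let $\alpha=1$, let the forcing terms satisfy (4), and let $x_0=(0,\tau)$. For all sufficiently small $\tau>0$, the next iterate $x_1=(u_1,v_1)$ has the following properties.*

*(a) If the steps satisfy both residual tests (3), however they are computed, then $u_1\ge0.1$ and $|v_1|\ge0.3\tau$.*

*(b) If both steps are the final iterates $d_J$ of Algorithm 1 with $\gamma=0$, then $u_1\ge0.1$.*

**Proof.** Write $s_0^{(1)}=(a,\tau c)$ and $s_0^{(2)}=(a',\tau c')$. We have $\|g_0\|=\tau(1+o(1))$ and

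$$G(a,\tau c)=\Big(\tau^2\big[2(1+c)^2+18a(1+2c)\big],\ \ \tau\big[(1+4a)(1+c)+18a^2\big]\Big). \tag{17}$$

The first residual is $\big(\tau^2(2+18a+4c),\ \tau(1+4a+c)\big)$. The first test in (3) therefore gives $c=-1-4a+O(\tau)$ and $|2a-2|\le1+o(1)$. Thus $0.49\le a\le1.51$ for small $\tau$.

By (17), and up to $o(1)$ in each coefficient, the second residual is $(\tau^2\xi_1,\tau\xi_2)$, where
$$
\begin{aligned}
\xi_1&=-18a-112a^2-18(1+8a)a'+20ac',\\
\xi_2&=2a^2-4a+20aa'+(1+4a)c' .
\end{aligned}
$$
Setting $a'=c'=0$ gives $b_0$. In our range, $-2\le2a^2-4a\le-1$.

(a) The second test gives $|\xi_1|\le2+o(1)$ and $\xi_2=o(1)$. The determinant of this system for $(a',c')$ is bounded away from zero, so $a'$ and $c'$ are bounded. Eliminating $c'$ and using $2a^2-4a<0$, we obtain
$$-a'\Big(18+144a+\frac{400a^2}{1+4a}\Big)\le18a+112a^2+2+o(1).$$
For $a\ge0.49$, the factor in parentheses is at least $18+210a$, and
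$$0.7a(18+210a)-(18a+112a^2+2)=35a^2-5.4a-2>3 .$$
Hence $a'\ge-0.7a$ for small $\tau$, and $u_1=a+a'\ge0.3a>0.1$. Also
$$\frac{v_1}\tau=1+c+c'=-\frac{18a^2+20aa'}{1+4a}+o(1)\le-\frac{4a^2}{1+4a}+o(1)<-0.3 .$$

(b) The matrix
$$H_0=\begin{pmatrix}18\tau^2&4\tau\\4\tau&1\end{pmatrix}$$
is positive definite. The first solve therefore ends by the residual test, and $0.49\le a\le1.51$. If the second solve also meets its residual test, (a) applies.

Otherwise the second solve stops with $J\le1$, since $n=2$. The direction of $b_0$ tends to the $v$-axis, so the first curvature is $1+4a+o(1)$. By (7), $\|s_0^{(2)}\|=O(\tau)$, and $u_1=a+O(\tau)\ge0.1$. ∎

With the residual tests alone, starting points arbitrarily close to $x^*$ are thus sent a fixed distance away, and the distance to the minimizers decreases by at most a constant factor in that step. A test for nonpositive curvature does not prevent the jump. With the positive thresholds of (S1) or (S2), the iterates stay near $x^*$ and converge cubically.
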